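# The Convergence Time of Message Passing for Competing Paths to One Receiver on Sparse Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence time of the cavity (min-sum) algorithm that routes integer traffic to one receiver under the overlap cost $\sum|I|^\alpha$, for $\alpha\ge2$. The network is a bounded-degree expander on $N$ nodes that has no leaves and stays connected without the receiver, such as a random regular graph. A fixed fraction $0<f_s<1$ of the nodes, chosen at random, are senders. Degeneracy is broken by independent uniform link biases of small fixed amplitude. From the flat start, and from any start with sufficiently small slopes, the algorithm with high probability needs order $N^{\alpha-1}\ln N$ sweeps merely to deliver all the traffic, whatever the order of updates. Parallel updates find the exact biased ground state in this order of sweeps, with probability as close to one as desired. The linear scaling reported for quadratic cost therefore misses a logarithmic factor, and for $\alpha>2$ it fails by a power of $N$.

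---

A distributed routing algorithm is useful in a large network only if it settles quickly. Yeung and Saad [1] derived such an algorithm for senders that compete for short paths to a receiver, when a link carrying $I$ paths costs $|I|^\alpha$. They presented it for general $\alpha\ge1$ and described it as linearly scalable, on the evidence of the number of updates per node measured on 3-regular graphs with quadratic cost. How this number grows on large networks was not established.

Min-sum is known to solve matching [2] and minimum-cost flow problems [3] that have a unique optimum. For flows, Gamarnik, Shah and Wei [3] bound the number of sweeps by order $N$ times the ratio of the most expensive residual path to the cheapest residual cycle. Brunsch *et al.* [4] bound the latter from below for random costs. In the routing model these estimates give no better than order $N^{\alpha+1}$. The known lower bounds [4,5] use specially designed graphs or weights. On random instances, a bounded number of sweeps gives a nearly optimal assignment [6]. For continuous quadratic flows the error can be expressed through random walks [7].

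None of these results gives the time needed on a typical routing instance. The flows are integers, so the dynamics cannot be linearized. The run is also far longer than the loops of the network, so the independence of messages assumed in the cavity method is lost.

In this Letter we show that on sparse expanders with one receiver and $\alpha\ge2$ the time is of order $N^{\alpha-1}\ln N$. The lower bound holds on every network in the class defined below, which contains the regular ensemble simulated in [1]. Complete proofs are in the Supplemental Material.

*Model:* Fix $\alpha\ge2$, $0<f_s<1$, $0<\epsilon\le\frac12$, $\Delta$ and $h>0$. A simple graph on $N$ nodes with a receiver $r$ is *admissible* if

- all degrees lie between $2$ and $\Delta$;
- every set of $n\le N/2$ nodes has at least $hn$ boundary links;
- the graph stays connected when $r$ is removed.

For fixed $k\ge3$ and suitable $h$, a random $k$-regular graph is admissible with probability tending to one [8].

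The senders form a uniformly random set of $M=\lfloor f_s(N-1)\rfloor$ nodes other than $r$. We put $\Lambda_i=1$ for senders and $\Lambda_i=0$ for the other nodes $i\ne r$. Each link $e$ receives an independent bias $b_e$, uniform on $(0,\epsilon)$, and costs
$$\mathcal H_e(I)=|I|^\alpha+b_e|I| .$$
The ground state minimizes the total cost over integer flows $I_{ij}=-I_{ji}$ with $\sum_{j\in\mathcal N_i}I_{ij}=\Lambda_i$ for $i\ne r$, where $\mathcal N_i$ is the set of neighbors of $i$. The form of the bias is that of [1], which leaves its distribution open.

*Algorithm:* The message from $i$ to $j$ is $E_{ij}=\mathcal H_{ij}+W_{ij}$, a function on the integers. The receiver always sends $W_{rj}=0$. For $i\ne r$ the update is
$$W_{ij}(I)=\min\Big\{\sum_{k\in\mathcal N_i\setminus j}E_{ki}(I_k)\ :\ \Lambda_i+\sum_{k\in\mathcal N_i\setminus j}I_k=I\Big\}.\tag{1}$$
The estimated flow from $i$ to $j$ is any minimizer of
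$$\mathcal H_{ij}(I)+W_{ij}(I)+W_{ji}(-I).\tag{2}$$
These are Eqs. (1) and (4) of [1] with the bias included. Additive constants in the messages play no role.

A start has *slope at most $R$* if initially $|W_{ij}(I+1)-W_{ij}(I)|\le R$ for all $i,j,I$. The flat start $W=0$ has slope zero. Initial messages and those of the receiver have *depth* zero. The depth of an updated message is one more than the largest depth of its inputs. After $t$ parallel sweeps all depths are at most $t$.

*Convergence time:*

**Theorem.** There are $c,C>0$, depending only on $\alpha,f_s,\epsilon,\Delta,h$, such that the following holds on any sequence of admissible networks with $N\to\infty$. Both statements hold simultaneously for all starts of slope at most $cN^{\alpha-1}$.

(i) With probability $1-o(1)$, for every order of updates and every $t\le cN^{\alpha-1}\ln N$: as long as all depths are at most $t$, the estimated flows into the receiver add up to at most
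$$M-cN\exp(-Ct/N^{\alpha-1}).\tag{3}$$
In particular, they are not part of any valid routing.

(ii) For fixed $0<\eta<1$, with probability at least $1-\eta-o(1)$ the ground state is unique, and parallel updates output it after every sweep $t\ge(C/\eta)N^{\alpha-1}\ln N$.

The start may depend on the instance and need not be convex. Part (i) also covers random sequential updates, in which a uniformly chosen node refreshes its messages at each step. After $T\ge\ln N$ updates per node, a depth of $L=\lceil6\Delta T\rceil$ has probability at most $N\Delta^L\binom{TN}{L}N^{-L}\le N2^{-L}=o(1)$. Order $N^{\alpha-1}\ln N$ updates per node are therefore necessary there too.

*Moving potentials:* The marginal cost of a path has to climb to order $N^{\alpha-1}$ before the receiver attracts all the traffic. We bound the messages from both sides using one number per node, a potential. The potentials evolve by a monotone relaxation map of the kind studied by Bertsekas and El Baz [9]. A relation between min-sum and price dynamics was found earlier for matching in [2].

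For each speed $v$ we construct a potential $\phi^v$ that the map raises by exactly $v$. A link is *soft* if its potential difference is within $v$ of a value at which its preferred flow jumps. Each soft link withholds exactly one unit of traffic from the receiver. If there are $D$ soft links, with $\ln^2N\le D\le M/2$, expansion implies that the potential is below its final level by order $N^{\alpha-2}D$ at every node other than $r$.

*Soft links:* The main estimate is that the number $D(v)$ of soft links is of order $Nv$ when $v$ is small and $Nv$ is large. The upper bound extends the isolation arguments of [3,4] to many links at once.

The lower bound has two steps. First, two independent draws of the biases give the same ground state with exponentially small probability. This follows by comparing the fluctuating cost of long paths with bounded potential differences, in the spirit of Aizenman and Wehr [10]. Second, the Brunn–Minkowski inequality shows that bias vectors lying deep inside the region of one ground state are rare.

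With $D$ units undelivered, the potentials thus move at a speed of order $D/N$ and must cover a distance of order $N^{\alpha-2}D$. Each halving of $D$ takes order $N^{\alpha-1}$ sweeps, and order $\ln N$ halvings are needed.

In the setting of the theorem, no choice of schedule or of a start with small slope makes Eq. (1) linear in $N$. The constants have not been optimized, and at $\alpha=2$ the logarithm need not be visible at simulated sizes. We do not treat $1<\alpha<2$, vanishing bias, unbounded degrees, or modifications of Eq. (1) such as damping or a cutoff on $I$.

---

# Supplemental Material

Throughout, $N$ is large, and $c,C$ are positive constants that depend only on the fixed parameters and may change from line to line. A *potential* is a real function $\phi$ on the nodes with $\phi_r=0$. Inequalities between potentials, and the addition of a constant to a potential, refer to the nodes other than $r$. For a flow $x$ we write $\operatorname{div}x(i)=\sum_jx_{ij}$.

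## I. Construction of the moving potentials

The *thresholds* of a link are $\theta_e(n)=\mathcal H_e(n+1)-\mathcal H_e(n)$, $n\in\mathbb Z$. Write $\theta^0$ for the thresholds at zero bias. Then $\theta_e(n)=\theta^0(n)\pm b_e$, $\theta_e(-n-1)=-\theta_e(n)$ and $\theta_e(0)>1$. Since $\alpha\ge2$, consecutive thresholds differ by at least $2$, with or without bias. Put
$$u_e(s)=\min\{n:\theta_e(n)\ge s\},\qquad \bar u_e(s)=\min\{n:\theta_e(n)>s\}=-u_e(-s).$$
The function $u_e$ is nondecreasing and left-continuous, with right limits $\bar u_e$. For $s'\le s$, the difference $\bar u_e(s)-u_e(s')$ counts the thresholds in $[s',s]$. We drop the link index when it is clear.

Define the relaxation map by $J(\phi)_r=0$ and
$$J(\phi)_i=\max\Big\{q:\sum_{j\in\mathcal N_i}u_{ij}(q-\phi_j)\le\Lambda_i\Big\}.$$
It is monotone. For $a\ge0$ it satisfies $J(\phi+a)\le J(\phi)+a$ and $J(\phi-a)\ge J(\phi)-a$. At $q=J(\phi)_i$,
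$$\sum_ju_{ij}(q-\phi_j)\le\Lambda_i,\qquad\sum_j\bar u_{ij}(q-\phi_j)\ge\Lambda_i+1.\tag{S1}$$

**Lemma 1.** For $0<v\le\frac12$ there is a largest potential $\phi=\phi^v$ with $J(\phi)\ge\phi+v$. It is nonnegative, nonincreasing in $v$, and satisfies $J(\phi)=\phi+v$.

Call a link $ij$ *soft* if one of its thresholds is at distance less than $v$ from $\phi_i-\phi_j$. Let $B_v$ be the set of soft links, $D(v)=|B_v|$, and $n_{ij}=u_{ij}(\phi_i-\phi_j+v)$. For fixed $v$, almost surely:

(a) $\sum_jn_{ij}=\Lambda_i$ for all $i\ne r$.

(b) From every node there is a path to $r$ whose steps $i\to j$ are not soft and satisfy $\phi_i-\phi_j+v=\theta_{ij}(n_{ij})$.

(c) $\sum_{j\in\mathcal N_r}\bar u_{jr}(\phi_j-v)=M-D(v)$.

*Proof.* For any potential, $n_{ij}+n_{ji}$ counts the thresholds at distance less than $v$ from $\phi_i-\phi_j$. It is therefore $1$ on soft links and $0$ on the others.

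The zero potential satisfies $J(\phi)\ge\phi+v$. For any solution of this inequality, sum $\sum_jn_{ij}\le\Lambda_i$ over a set $\{\phi>s\}$ with $s\ge0$. Internal and boundary links all contribute nonnegatively, so each outgoing $n_{ij}$ is at most $M$. This bounds the drop of $\phi$ across the boundary. By connectivity, the solutions are uniformly bounded above.

By monotonicity their supremum $\phi^v$ is a solution, and so is $J(\phi^v)-v$. Hence $J(\phi^v)=\phi^v+v$. Decreasing $v$ enlarges the set of solutions.

Call an arc $i\to j$ with $i\ne r$ *tight* if $\phi_i-\phi_j+v$ is a threshold. By (S1), each $i\ne r$ has a tight outgoing arc. Thresholds are at least $2$ apart, so a tight link is not soft and is not tight in both directions.

A cycle of tight links would force one of countably many nontrivial linear relations among the biases. Almost surely there is no such cycle, so there are at most $N-1$ tight links. Each $i\ne r$ then has exactly one tight outgoing arc, and following these arcs leads to $r$. This proves (b).

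The two sums in (S1) now differ by exactly one, which gives (a). Summing (a) over $i$ gives $M=D(v)-\sum_jn_{rj}$, which is (c). ∎

We use only countably many deterministic speeds and discard the corresponding null sets. By (c), $D(v)$ is nondecreasing in $v$ and at most $M$.

For a set $B$ of links, let $d_B(i)$ count those at node $i$. The *$B$-problem* minimizes $\sum_e\hat{\mathcal H}_e(x_e)$ over flows with values in $\mathbb Z$ off $B$ and in $\mathbb Z+\frac12$ on $B$, subject to
$$\operatorname{div}x(i)=\Lambda_i-\tfrac12d_B(i)\qquad(i\ne r).$$
Here $\hat{\mathcal H}_e=\mathcal H_e$ off $B$, and $\hat{\mathcal H}_e(y)=\frac12(|y-\frac12|^\alpha+|y+\frac12|^\alpha)$ on $B$. The problem is feasible and does not involve the biases on $B$. For empty $B$ it is the routing problem. Let $X_B(\Lambda,b)$ be its lexicographically first optimum.

By the optimality criterion for convex-cost flows [11], a feasible $x$ is optimal if and only if some potential $\Phi$ satisfies, on all links,
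$$\hat{\mathcal H}_{ij}(x_{ij})-\hat{\mathcal H}_{ij}(x_{ij}-1)\le\Phi_i-\Phi_j\le\hat{\mathcal H}_{ij}(x_{ij}+1)-\hat{\mathcal H}_{ij}(x_{ij}).\tag{S2}$$
If all these inequalities are strict, the optimum is unique.

Let $g(y)=\alpha|y|^{\alpha-1}\operatorname{sgn}y$. Since $g(n)\le\theta^0(n)\le g(n+1)$ and $g(y+2)-g(y)\ge2\alpha$, condition (S2) implies
$$g(x_{ij}-3)\le\Phi_i-\Phi_j\le g(x_{ij}+3).\tag{S3}$$

The flow $x^v_{ij}=\frac12(n_{ij}-n_{ji})$ is feasible for the $B_v$-problem by Lemma 1(a). Together with $\phi^v$ it satisfies (S2) strictly. Indeed, on a link that is not soft,
$$\theta(x^v_{ij}-1)+v\le\phi^v_i-\phi^v_j\le\theta(x^v_{ij})-v.\tag{S4}$$
On a soft link whose nearby threshold is $\theta(n)$, we have $x^v_{ij}=n+\frac12$ and $|\phi^v_i-\phi^v_j-\theta^0(n)|<v+\epsilon\le1$. The interval in (S2) contains $[\theta^0(n)-1,\theta^0(n)+1]$.

## II. Response of the potentials on expanders

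**Lemma 2.** Let $f$ be a potential with median $\bar f$. Let $z$ be a flow with $|\operatorname{div}z(i)|\le\Delta$ for $i\ne r$ and $|\operatorname{div}z(r)+Z|\le\Delta$, where $Z\ge0$. Let $\kappa>0$ and $\beta\in\{1,\alpha-1\}$. Suppose that on every link with $f_i\ge f_j$,
$$z_{ij}\ge-6,\qquad f_i-f_j\le\kappa(z_{ij}+6)^\beta.$$

(a) For $1\le n\le N/2$, fewer than $n$ nodes have $f_i<\bar f-C\kappa[(Z/n)^\beta+\ln(N/n)]$, and fewer than $n$ nodes have $f_i>\bar f+C\kappa\ln(N/n)$.

(b) Suppose also that $f\ge0$, that $Z\ge\ln^2N$, and that $f_j\ge\gamma\kappa(z_{jr}-6)_+^\beta$ for all $j\in\mathcal N_r$, with a constant $\gamma>0$. Then $f_i\ge c\kappa Z^\beta$ for all $i\ne r$, where $c$ also depends on $\gamma$.

*Proof.* We may take $\kappa=1$.

(a) Let $U$ consist of the $n$ lowest nodes. The net flow into $U$ is at most $Z+\Delta n$. There are at least $hn$ boundary links, each with inward flow at least $-6$. By Markov's inequality, at least half of them have inward flow at most $C(1+Z/n)$.

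These links reach at least $hn/(2\Delta)$ distinct nodes outside $U$. So raising the level by $C(1+Z/n)^\beta$ multiplies the number of nodes at or below it by at least $1+h/(2\Delta)$. Iterating up to the median gives the first claim. For the $n$ highest nodes the net outflow is at most $\Delta n$, and the same argument applies without $Z$.

(b) Some $j\in\mathcal N_r$ has $z_{jr}\ge Z/\Delta-1$, so $\max f\ge cZ^\beta$. By (a) with $n=1$, also $\bar f\ge cZ^\beta$. By (a) with a large constant $n$, fewer than $n$ nodes have $f_i<c_1Z^\beta$, for a constant $c_1>0$.

Choose a constant $L$ with $(L-1)^{1/\beta}\ge\Delta\gamma^{-1/\beta}+1$. One of the intervals $[s,Ls)$, with $s=c_1Z^\beta L^{-k}$ and $1\le k\le n$, contains no value of $f$. Let $U=\{i\ne r:f_i<s\}$ for this $s$, so that $|U|<n$.

Suppose $U$ is nonempty. The graph without $r$ is connected, so some link enters $U$ from a node with $f\ge Ls$. It carries at least $((L-1)s)^{1/\beta}-6$ into $U$. Every other link from outside $U\cup\{r\}$ carries at least $-6$ into $U$. The at most $\Delta$ links to $r$ each carry at most $(s/\gamma)^{1/\beta}+6$ out of $U$.

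The net inflow is thus at least $s^{1/\beta}-C$. It is also at most $\Delta n$, which is impossible for large $N$. Hence $U$ is empty. ∎

**Lemma 3.** Let $v'<v\le\frac12$ and $\psi=\phi^{v'}-\phi^v$. Then
$$0\le\phi^v\le CN^{\alpha-1},\qquad0\le\psi\le CN^{\alpha-2}\,(D(v)+\ln N).\tag{S5}$$
If $D(v)\le M/2$, then $\phi^v\ge cN^{\alpha-1}$. If moreover $D(v)-D(v')\ge\ln^2N$, then
$$\psi\ge cN^{\alpha-2}\,(D(v)-D(v')).\tag{S6}$$

*Proof.* By (S3), Lemma 2 applies to $f=\phi^v$ and $z=x^v$, with $\kappa=\alpha$, $\beta=\alpha-1$, $Z=M-D(v)$ and $\gamma=1$. Part (a) with $n=1$ and part (b) give the two bounds on $\phi^v$.

By (S3), all flows in $x=x^v$ and $x'=x^{v'}$ are then at most $CN$ in absolute value. If $D(v)\le M/2$, also $x_{jr}\ge cN$ for every $j\in\mathcal N_r$.

Again by (S3),
$$g(x'_{ij}-3)-g(x_{ij}+3)\le\psi_i-\psi_j\le g(x'_{ij}+3)-g(x_{ij}-3).$$
Lemma 2 therefore applies to $f=\psi$ and $z=x'-x$, with $\kappa=CN^{\alpha-2}$, $\beta=1$ and $Z=D(v)-D(v')$. When $x_{jr}\ge cN$, the left inequality gives $\psi_j\ge cN^{\alpha-2}(z_{jr}-6)_+$, as required in part (b). ∎

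## III. Sensitivity of the ground state to the biases

**Lemma 4.** There are constants $\delta,c_0>0$ with the following property. Let $b'$ be an independent copy of $b$. For every fixed $B$ with $|B|\le\delta N$,
$$q_B:=\Pr[X_B(\Lambda,b)=X_B(\Lambda,b')]\le e^{-c_0N}.$$

*Proof.* Put $\sigma=f_s(1-f_s)/2$, and take $\delta<f_s/2$. For each instance $(\Lambda,b)$ with $M$ senders, fix a potential $\Phi$ satisfying (S2) with $X_B(\Lambda,b)$, say the largest one. By (S3), Lemma 2(a) applies with $Z=M-|B|\le N$.

*Choice of constants.* By Lemma 2(a) there is a constant $K$ such that all but $\sigma N/32$ nodes have $\Phi_i$ within $K$ of the median.

By the central limit theorem, choose $\ell$ so that a sum of $\ell$ independent uniform variables on $(0,\epsilon)$ falls in any given interval of length $4K$ with probability at most $\sigma/4$. Next choose $\delta$ so small that also $2\Delta^{\ell+1}(2\Delta+1)\delta\le\sigma/32$.

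By Lemma 2(a) with $n=\lfloor\delta N\rfloor$ and by (S3), there is a constant $I_0$ such that at most $2\Delta\delta N$ links carry a flow larger than $I_0$ in absolute value.

Call a node $i$ *bad* for the instance if either of the following holds:

- $\Phi_i$ is more than $K$ from the median;
- some link with an endpoint within distance $\ell$ of $i$ lies in $B$ or carries more than $I_0$.

Every instance has at most $\sigma N/16$ bad nodes.

*Resampling the senders.* Partition the nodes other than $r$ greedily into $\chi=\Delta^{\ell+1}$ classes, so that nodes in one class are more than $\ell$ apart. The classes of size at least $N/(4\chi)$ cover at least $N/2$ nodes. Hence, for any $\Lambda,b,b'$, one such class $S$ has at most $\sigma|S|/4$ nodes that are bad for $(\Lambda,b)$ or $(\Lambda,b')$.

For the rest of the proof, draw the $\Lambda_i$ independently with mean $p=M/(N-1)$. There are then exactly $M$ senders with probability at least $1/N$. Let $\mathcal G_S$ be the event that there are exactly $M$ senders, that $X_B(\Lambda,b)=X_B(\Lambda,b')$, and that $S$ has the property just stated. Some fixed class $S$ of size at least $N/(4\chi)$ has $\Pr(\mathcal G_S)\ge q_B/(\chi N)$.

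Obtain $\Lambda'$ by resampling $\Lambda$ on $S$. Let $\mathcal G$ be the event that $\mathcal G_S$ holds for both $(\Lambda,b,b')$ and $(\Lambda',b,b')$. Given $b$, $b'$ and the senders outside $S$, these two events are independent and equally likely. By Jensen's inequality,
$$\Pr(\mathcal G)\ge(q_B/\chi N)^2.\tag{S7}$$

The number of nodes with $\Lambda'_i-\Lambda_i=1$ is binomial with mean $(2\sigma+o(1))|S|$. It is at least $\sigma|S|$ except with probability $e^{-cN}$. Fix $\Lambda,\Lambda',b$ for which this holds and both sender sets have size $M$. Only $b'$ remains random.

*Long paths.* Put $x=X_B(\Lambda,b)$ and $x'=X_B(\Lambda',b)$. The integer flow $x'-x$ has divergence $\Lambda'-\Lambda$ off $r$ and zero at $r$. Decompose it into cycles and simple paths that follow its direction on every link. There are at least $\sigma|S|$ paths. Their endpoints are distinct nodes of $S$, so each path has more than $\ell$ links.

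Keep the paths whose first node is bad for neither $(\Lambda,b)$ nor $(\Lambda',b)$. For a kept path $\pi$, define
$$\omega_\pi=\sum_{(i\to j)\in\pi}\big[\hat{\mathcal H}'_{ij}(x_{ij}+1)-\hat{\mathcal H}'_{ij}(x_{ij})\big],$$
where $\hat{\mathcal H}'$ uses the biases $b'$. Let $Y$ count the kept paths with $|\omega_\pi|\le2K$.

On $\mathcal G$, at most $\sigma|S|/2$ nodes of $S$ are bad for any of the four instances. So at least $\sigma|S|/2$ paths have two endpoints that are bad for none, and these paths are kept.

Also on $\mathcal G$, the flows $x$ and $x'$ are the chosen optima of $(\Lambda,b')$ and $(\Lambda',b')$. Let $\Phi$ and $\Phi'$ be the potentials of these two instances. Along such a path, from $s$ to $s'$, we have $x'_{ij}\ge x_{ij}+1$. Convexity and (S2) give
$$-2K\le\Phi_s-\Phi_{s'}\le\omega_\pi\le\Phi'_s-\Phi'_{s'}\le2K.$$
Thus $\mathcal G$ implies $Y\ge\sigma|S|/2$.

Let $F$ be the union of the first $\ell$ links of the kept paths, and condition on $b'$ outside $F$. The links of $F$ are not in $B$, and each lies on at most $2I_0$ paths. Each $\omega_\pi$ is a constant plus at least $\ell$ independent terms $\pm b'_e$. Hence $\mathbb EY\le\sigma|S|/4$.

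McDiarmid's inequality [12] states that a function of $m$ independent variables, each of which can change it by at most $d$, exceeds its mean by $a$ or more with probability at most $\exp(-2a^2/md^2)$. With $m\le\ell|S|$ and $d=2I_0$,
$$\Pr(Y\ge\sigma|S|/2)\le\exp\big(-\sigma^2|S|/(32I_0^2\ell)\big).$$
So $\Pr(\mathcal G)\le2e^{-cN}$, and (S7) completes the proof. ∎

## IV. Counting the soft links

**Lemma 5.** Let $0<v<\epsilon$, $\tau=v/\epsilon$ and $\lambda=\Delta N\tau$. Then $\Pr[D(v)=k]\le\lambda^k/k!$ for all $k$, and
$$\Pr[D(v)=k]\le e^{-c_0N\tau}\lambda^k/k!\qquad\text{for }k\le\delta N.$$

*Proof.* Fix $B$ and $\Lambda$. Let $\Omega$ be the open cube of biases off $B$, with normalized volume $|\cdot|$. Let $\mathcal C_x\subset\Omega$ be the set on which $X_B=x$. Let $\mathcal A_x$ be the set of $b\in\Omega$ such that every point of $\Omega$ at sup-norm distance less than $v$ from $b$ lies in $\mathcal C_x$.

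Suppose $B_v=B$. By (S4), changing the biases off $B$ by less than $v$ keeps (S2) strict. These biases therefore lie in $\mathcal A_x$ for $x=x^v$. In particular, they determine $x^v$.

They also determine $\phi^v$. By (S4) and Lemma 1(b), $\phi^v_i$ is the minimum of $\sum(\theta_{jk}(x^v_{jk})-v)$ over paths from $i$ to $r$ that avoid $B$.

On a link $ij\in B$, softness now requires $\theta_{ij}(x^v_{ij}-\frac12)$ to be within $v$ of the known number $\phi^v_i-\phi^v_j$. This confines $b_{ij}$ to an interval of length $2v$. Therefore
$$\Pr(B_v=B)\le(2\tau)^{|B|}\;\mathbb E_\Lambda\sum_x|\mathcal A_x|.\tag{S8}$$
The sum is at most one. There are at most $\Delta N/2$ links, so summing over $|B|=k$ proves the first claim.

For the second claim, note that $(1-\tau)\mathcal A_x+\tau\Omega\subset\mathcal C_x$. The Brunn–Minkowski inequality [13], in the form $|(1-\tau)A+\tau A'|\ge|A|^{1-\tau}|A'|^\tau$, gives
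$$|\mathcal A_x|\le|\mathcal C_x|^{1/(1-\tau)}\le|\mathcal C_x|^{1+\tau}.$$
By Jensen's inequality,
$$\mathbb E_\Lambda\sum_x|\mathcal A_x|\le\mathbb E\,|\mathcal C_{X_B(\Lambda,b)}|^\tau\le\big(\mathbb E\,|\mathcal C_{X_B(\Lambda,b)}|\big)^\tau=q_B^\tau.$$
Insert Lemma 4 into (S8) and sum over $B$. ∎

Choose a constant $0<a\le\delta/\Delta$ with $a\Delta\ln(e/a)\le c_0/2$. We use the estimates $\lambda^k/k!\le(e\lambda/k)^k$ and $\sum_{k\le a\lambda}\lambda^k/k!\le(e/a)^{a\lambda}$. Lemma 5 then gives
$$\begin{aligned}
&\Pr[D(v)\le a\lambda]\le e^{-c_0N\tau/2},\\
&\Pr[D(v)\ge k]\le2^{1-k}\quad\text{for integers }k\ge2e\lambda,\\
&\Pr[D(v)\ge1]\le e^\lambda-1.
\end{aligned}\tag{S9}$$

For the rest of the paper fix $\tau_0=f_s/(24\Delta)$ and $v_0=\epsilon\tau_0$. By (S9), $D(v_0)\le M/2$ with probability $1-o(1)$. Lemma 3 then gives $\phi^{v_0}\ge R$, where $R=cN^{\alpha-1}$ is deterministic. We consider starts of slope at most $R$.

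## V. Proof of the lower bound

Let $P(0)=\phi^{v_0}$ and $P(t+1)=J(P(t))$. Since $P(1)=P(0)+v_0$, the properties of $J$ give $0\le P(t+1)-P(t)\le v_0$ for all $t$. Put
$$y_{ij}(t)=u_{ij}\big(P_i(t)-P_j(t+1)\big).$$

**Lemma 6.** For every order of updates, each message of depth at most $t$ satisfies
$$W_{ij}(I)-W_{ij}(I+1)\le P_i(t)\qquad\text{for all }I\ge y_{ij}(t).\tag{S10}$$

*Proof.* Initial messages satisfy (S10) for every $t$, because $P(t)\ge R$. The receiver's messages satisfy it trivially. It remains to show that inputs satisfying (S10) at $t$ produce an output satisfying it at $t+1$.

For $I\ge y_{ki}(t)$ we have $\theta_{ki}(I)\ge P_k(t)-P_i(t+1)$. Hence
$$E_{ki}(I)-E_{ki}(I+1)\le P_i(t+1).$$
Moreover $y_{ki}(t)=-\bar u_{ik}(P_i(t+1)-P_k(t))$. The second inequality in (S1) therefore gives
$$\Lambda_i+\sum_{k\ne j}y_{ki}(t)\le\bar u_{ij}\big(P_i(t+1)-P_j(t)\big)-1\le y_{ij}(t+1).$$
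The last step holds because an interval of length $P_j(t+2)-P_j(t)\le1$ contains at most one threshold.

Now let $I\ge y_{ij}(t+1)$, and take an optimal choice of the $I_k$ in Eq. (1) for $W_{ij}(I+1)$. Some $I_k$ exceeds $y_{ki}(t)$. Lowering it by one shows that $W_{ij}(I)\le W_{ij}(I+1)+P_i(t+1)$. ∎

On a link from $j$ to $r$, the function (2) is $\mathcal H_{jr}+W_{jr}$. By (S10) it is strictly increasing for $I\ge\bar u_{jr}(P_j(t))$, so the estimated flow is at most this value.

If $P(t)\le\phi^v$, the estimate is therefore at most $\bar u_{jr}(\phi^v_j-v)+1$. By Lemma 1(c),
$$P(t)\le\phi^v\quad\Longrightarrow\quad\text{estimated inflow to }r\le M-D(v)+\Delta.\tag{S11}$$

Let $\rho=a/12$, $\tau_k=\tau_0\rho^k$, $v_k=\epsilon\tau_k$ and $\lambda_k=\Delta N\tau_k$. Use only the $O(\ln N)$ indices with $\tau_k\ge N^{-1/2}$. By (S9), with probability $1-o(1)$ they all satisfy
$$a\lambda_k\le D(v_k)\le6\lambda_k.$$
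Then $D(v_k)-D(v_{k+1})\ge a\lambda_k/2\ge\ln^2N$. By (S6), there is an integer $t_1\ge cN^{\alpha-1}$, independent of $k$, with
$$\phi^{v_{k+1}}\ge\phi^{v_k}+t_1v_k.$$

Since $J(\phi^{v_k})=\phi^{v_k}+v_k$, applying $J$ a total of $t_1$ times raises $\phi^{v_k}$ by at most $t_1v_k$. By induction, $P(kt_1)\le\phi^{v_k}$.

Given $t$, take $k=\lceil t/t_1\rceil$. This index is in the permitted range if $t\le cN^{\alpha-1}\ln N$ with $c$ small. By (S11), the undelivered traffic is at least
$$a\Delta N\tau_0\rho^k-\Delta\ge cN\exp(-Ct/N^{\alpha-1}).$$
This proves part (i) of the Theorem. ∎

## VI. Proof of the upper bound

Now let $v_k=2^{-k}v_0$ and $\lambda_k=\Delta Nv_k/\epsilon$. Let $k_*=O(\ln N)$ be the first index with $\lambda_{k_*}\le\eta/2$. By (S9), with probability at least $1-\eta-o(1)$,
$$D(v_{k_*})=0,\qquad D(v_k)\le6\lambda_k+\ln N+1\quad(0\le k\le k_*).$$
Put $\phi^*=\phi^{v_{k_*}}$, $x^*=x^{v_{k_*}}$ and $w=v_{k_*}/2$. There are no soft links at the last speed. By (S4), $x^*$ is the unique ground state.

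*Bound from above.* At all times,
$$W_{ij}(I)-W_{ij}(I+1)\le\phi_i^*\qquad\text{for }I\ge x^*_{ij}.\tag{S12}$$
This holds initially because $\phi^*\ge\phi^{v_0}\ge R$. If the inputs of an update satisfy (S12), then (S4) gives $E_{ki}(I)-E_{ki}(I+1)\le\phi^*_i$ for $I\ge x^*_{ki}$. Since $\Lambda_i+\sum_{k\ne j}x^*_{ki}=x^*_{ij}$, the last step in the proof of Lemma 6 shows that the output satisfies (S12).

*Bound from below.* Define potentials by $Q(-1)=Q(0)=-R$ and
$$Q(t+1)=\min\{J(Q(t))-w,\ \phi^*\}.$$
Because $u(s)\le0$ for $s\le w$, we have $Q(1)\ge Q(0)$. By monotonicity $Q(t)$ is nondecreasing. Put $\tilde y_{ij}(t)=u_{ij}(Q_i(t)-Q_j(t-1)+w)$. We claim that after $t$ parallel sweeps
$$W_{ij}(I)-W_{ij}(I+1)\ge Q_i(t)\qquad\text{for }I<\tilde y_{ij}(t).\tag{S13}$$
This is clear for $t=0$ and for $i=r$. Assume it at time $t$, and let $i\ne r$.

Consider $I<-\tilde y_{ik}(t+1)=\bar u_{ki}(Q_k(t)-Q_i(t+1)-w)$. Then $\theta_{ki}(I)\le Q_k(t)-Q_i(t+1)$. Also $I<\tilde y_{ki}(t)$, because $Q_i(t+1)+w>Q_i(t-1)-w$. Hence
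$$E_{ki}(I)-E_{ki}(I+1)\ge Q_i(t+1).$$

Since $Q(t+1)+w\le J(Q(t))$, we have $\sum_k\tilde y_{ik}(t+1)\le\Lambda_i$. For $I<\tilde y_{ij}(t+1)$, an optimal choice in Eq. (1) must therefore have some $I_k<-\tilde y_{ik}(t+1)$. Raising it by one proves (S13) at time $t+1$.

*Time to reach $\phi^*$.* Suppose $Q(t)\ge\phi^{v_k}-d$ with $d\ge0$. Since $w\le v_k/2$ and $\phi^{v_k}\le\phi^*$,
$$Q(t+1)\ge\phi^{v_k}-(d-v_k/2)_+.$$
By (S5), $Q$ passes $\phi^{v_0}$ within $CN^{\alpha-1}$ sweeps. It then passes $\phi^{v_1},\dots,\phi^{v_{k_*}}$ within a further
$$\sum_{k=1}^{k_*}\frac{CN^{\alpha-2}(Nv_k+\ln N)}{v_k}\le Ck_*N^{\alpha-1}+\frac{CN^{\alpha-2}\ln N}{v_{k_*}}\le\frac C\eta N^{\alpha-1}\ln N$$
sweeps. From then on $Q(t)=\phi^*$. One sweep later, (S4) gives $\tilde y_{ij}(t)=x^*_{ij}$.

Finally, let $I\ge x^*_{ij}$. Apply (S12) to $W_{ij}$ at $I$, and (S13) to $W_{ji}$ at $-I-1$. The increment of the function (2) from $I$ to $I+1$ is at least
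$$\theta_{ij}(I)-\phi_i^*+\phi_j^*>0.$$
Exchanging $i$ and $j$ shows that (2) is strictly decreasing up to $x^*_{ij}$. Its unique minimizer is $x^*_{ij}$, which proves part (ii). ∎
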